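# Superstates and the onset of macroscopic size dependence in mixed p-spin models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the volume dependence of states of the Ising mixed $p$-spin model, with Gaussian couplings, a finite mixture and a constant field $h$. The states may be selected by any permutation covariant rule, such as conditioning or tilting, and may be mixed or metastable. We count the spins that must be flipped, in an optimal coupling, when one site is added. At energies above the algorithmic threshold ALG this number is of order $N$ for every rule. Below ALG we construct product states for which it is $O(\sqrt N)$. For product states of energy above $|h|$ this is optimal up to a factor $\sqrt{\ln N}$. Covariant product states can converge almost surely only up to energy $|h|$. The processes that define their superstates, in the sense of Bovier and Gayrard, can be tight below ALG and are never tight above it. The main tool is a general self-averaging theorem for reversible Markov chains.

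## 1. Introduction

The Gibbs measures of a disordered system need not settle down as the volume grows. Newman and Stein [NS1] called this chaotic size dependence, and they proved that it occurs in the Sherrington–Kirkpatrick model [NS3]. The usual response is to describe large volumes statistically, by a metastate [AW, NS2, K]. Bovier and Gayrard [BG] found that the phenomenon survives the selection of a single state. In the replica symmetric regime of the Hopfield model, the Gibbs measure conditioned on one pattern converges to a random product measure in law, but not almost surely.

Section 2 of [BG] raises two general questions. How far can the volume dependence be reduced by conditioning or by external fields, possibly at the price of making the state metastable? And when does the selected state, read as a function of the volume, scale to a measure valued process? The law of such a process, given the disorder, was named a *superstate*.

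We answer these questions for mixed $p$-spin models in terms of the energy of the state. The answer involves a number from the theory of optimization. Following Subag [Su1] and Montanari [Mo2], El Alaoui, Montanari and Sellke [AMS1, Se1] designed message passing algorithms that reach an energy ALG given by an extended Parisi formula. Huang and Sellke [HS1] proved, for even models, that algorithms with concentrated overlaps cannot do better. We show that ALG is also the energy at which macroscopic size dependence becomes unavoidable.

We now fix the model. Let $g=(g_{i_1\dots i_p})$, with $1\le p\le\bar p$ and $i_l\in\mathbb N$, be independent standard Gaussian variables, and set
$$
H_N(x)=h\sum_{i\le N}x_i+\tilde H_N(x),\qquad 
\tilde H_N(x)=\sum_{p=2}^{\bar p}\frac{c_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p\le N}g_{i_1\dots i_p}x_{i_1}\cdots x_{i_p}. \tag{1.1}
$$
We assume that $\xi(t)=\sum_pc_p^2t^p$ does not vanish identically. The variables $g_i$ do not enter $H_N$. They serve as site labels, for instance to build random fields. Gibbs weights are $e^{\beta H_N}$, so low temperature corresponds to large $H_N$.

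For a step function $\gamma\ge0$ on $[0,1)$, let $\Phi_\gamma$ solve $\partial_t\Phi+\frac12\xi''(\partial_x^2\Phi+\gamma(\partial_x\Phi)^2)=0$ with $\Phi(1,x)=|x|$. Then
$$
\mathrm{ALG}=\inf_\gamma\Big\{\Phi_\gamma(0,h)-\frac12\int_0^1t\,\xi''(t)\gamma(t)\,dt\Big\}. \tag{1.2}
$$
The infimum over non-decreasing $\gamma$ is the ground state energy [AC2]. It can be strictly larger than ALG, as it is in the pure models with even $p\ge4$ and $h=0$ [HS1, Section 1.2].

A *selection* is a sequence of probability measures $\nu_N[g]$ on $\{-1,1\}^N$, where $\nu_N$ is a measurable function of the variables whose indices are all at most $N$. It is *covariant* if permuting the sites in $g$ permutes the sites in $\nu_N$ accordingly. Gibbs measures are covariant, and they remain so under covariant conditioning or tilting of any strength. A *product selection* consists of product measures, like the limit states of [BG]. We put
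$$
\mathsf e(\nu_N)=\frac1N\,\mathbb E\,\nu_N(H_N),\qquad \Delta_N=\mathbb E\,W\big(\nu_N|_{\{1,\dots,N-1\}},\,\nu_{N-1}\big),
$$
where $W$ is the smallest expected number of disagreeing spins over all couplings.

**Theorem 1.1:**

*(i) For every $\epsilon>0$ there are $c>0$ and $N_0$ such that, for every covariant selection and every $N\ge N_0$,*
$$\mathsf e(\nu_N)\ge\mathrm{ALG}+\epsilon\quad\Longrightarrow\quad\Delta_N\ge cN.$$

*(ii) For every $\epsilon>0$ there is a covariant product selection with $\liminf\mathsf e(\nu_N)\ge\mathrm{ALG}-\epsilon$ and $\Delta_N=O(\sqrt N)$.*

*(iii) Every covariant product selection with $\liminf\mathsf e(\nu_N)>|h|$ satisfies $\Delta_N\ge c\sqrt{N/\ln N}$ for some $c>0$ and all large $N$.*

The configuration aligned with the field has energy $|h|$ and $\Delta_N=0$. The least possible size dependence of product states is therefore $0$, then $N^{1/2+o(1)}$, then of order $N$, as the energy increases. These regimes correspond to different modes of convergence. Call a selection *tight* if the processes $t\mapsto\nu_{tN}$ are tight, so that superstates exist as limit points (see Section 2).

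**Theorem 1.2:** *The following holds for covariant product selections.*

*(i) If $\nu_N$ converges almost surely, or in probability, then $\limsup\mathsf e(\nu_N)\le|h|$.*

*(ii) The selection in Theorem 1.1(ii) can be chosen tight in the space of continuous paths.*

*(iii) If $\liminf\mathsf e(\nu_N)>\mathrm{ALG}$, then no subsequence of the processes is tight, even in the Skorokhod topology.*

Above ALG, metastates still exist along subsequences by compactness, but superstates of product measures do not. We make no claim at the energy ALG itself, and in (ii) we do not prove that the limit point is unique.

The main result is Theorem 1.1(i). Disorder chaos in transport distance was studied for Gibbs measures in [AMS2], and $\Delta_N$ is an analogue of the average sensitivity of [VY]. The closest earlier bounds on the energy are those of [HS1, HS2], which assume concentration of overlaps or a Lipschitz condition. Sellke [Se2] extended them to stable algorithms in pure spherical models. Huang and Sellke [HS3] work with much weaker stability, using reversible chains of Hamiltonians, but do not reach ALG.

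All these energy bounds concern *maps* from the disorder to configurations. We are given only measures, one coupling for each pair of neighbouring volumes, and no rate in the hypothesis $\Delta_N=o(N)$. An example in Section 2 shows that such couplings need not come from any map.

The difficulty is familiar from the cavity method, where self-averaging of the overlap is often taken as a hypothesis [PS]. We prove that it can always be enforced at an entropy cost $o(N)$. This is the cost allowed for admissible conditioning in [BG].

Section 2 discusses the notions involved, and Section 3 collects facts on $H_N$ and ALG. Section 4 proves the self-averaging theorem, which does not refer to any model. Section 5 contains the proof of Theorem 1.1(i). Section 6 treats the energies below ALG.

## 2. Notions of size dependence

We write $[N]=\{1,\dots,N\}$, $\langle x,y\rangle=N^{-1}\sum_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$. The unnormalized scalar product and norms are $x\cdot y$, $|x|_1$ and $|x|_2$. Constants $C,c$ do not depend on $N$ and may change from line to line.

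**Removing a site.** Some symmetry has to be assumed in Theorem 1.2, since a slowly growing set of spins can be frozen at no cost in energy density. For the lower bounds of Theorem 1.1 it is enough to average over the site that is removed. Define
$$
D(\nu_N)=\frac1N\sum_{i=1}^N\ \inf_{\nu^i}\ \mathbb E\,W\big(\nu_N|_{[N]\setminus i},\,\nu^i\big). \tag{2.1}
$$
Here $\nu^i$ ranges over the measures on $\{-1,1\}^{[N]\setminus i}$ that are functions of the variables with indices in $[N]\setminus i$. For a covariant selection we may take a relabelled copy of $\nu_{N-1}$, and so
$$D(\nu_N)\le\Delta_N. \tag{2.2}$$
Both lower bounds will be proved for $D$, without covariance.

*A toy example:* Let $\xi(t)=t^2$ and $h=0$. The matrix with $\Sigma_{ii}=1$ and $\Sigma_{ij}=(g_{ij}+g_{ji})/(4\sqrt N)$ is positive definite except with exponentially small probability. Let $\nu_N$ be the law of the signs of a centered Gaussian vector with covariance $\Sigma$, and the uniform measure on the exceptional event. Removing a site amounts to passing to a minor of $\Sigma$, so $D(\nu_N)\to0$. On the other hand $\nu_N(\sigma_i\sigma_j)=\frac2\pi\arcsin\Sigma_{ij}$, which gives $\mathsf e(\nu_N)\to1/(2\pi)$.

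Now write a sample of $\nu_N$ in any way as a function of $g$ and an independent seed, and apply Proposition 6.2 below for each seed. It shows that resampling the couplings of one site changes at least $c\sqrt{N/\ln N}$ spins on average. A state can thus be far more stable than every algorithm that samples it.

**Superstates.** Extend $\nu_N$ to $\{-1,1\}^{\mathbb N}$ by independent symmetric spins. It becomes an element of the space $\mathcal M_1$ of probability measures, which is compact in the weak topology. Interpolate linearly between integer volumes. The selection is *tight* if, for each $t_0>0$, the laws of $(\nu_{tN})_{t\in[t_0,1]}$ are tight in $C([t_0,1],\mathcal M_1)$. The joint laws of disorder and process then have limit points. Their conditional laws given the disorder are the superstates of [BG].

**Lemma 2.1:** *If a covariant product selection has $\Delta_N\ge cN$ for all large $N$, then no subsequence of $(\nu_{tN})_{t\in[1/2,1]}$ is tight in the Skorokhod topology.*

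**Proof:** Let $m_1(n)=\nu_n(\sigma_1)$. For covariant product measures, $\Delta_n=\frac{n-1}2\,\mathbb E|m_1(n)-m_1(n-1)|$. Hence the expected fraction of $n\in(N/2,N]$ with $|m_1(n)-m_1(n-1)|\ge c$ is at least $c/2$. On a compact set of paths, the number of oscillations of size $c$ is bounded. Tightness would therefore force this fraction to zero. ◇

Theorem 1.2(iii) thus follows from Theorem 1.1(i).

## 3. Properties of the Hamiltonian and of the threshold

Consider an array of order $p\le\bar p$, with at most $2N$ values per index, whose entries are independent and either standard Gaussian or zero. By the usual net argument, its norm as a multilinear form on Euclidean space exceeds $Cr\sqrt N$ with probability at most $e^{-r^2N}$, for $r\ge1$. Consequently, outside an event of probability $Ce^{-N}$,
$$
|\nabla^lH_N(x)[v^1,\dots,v^l]|\le C_1N\,\|v^1\|\cdots\|v^l\|\qquad(\|x\|\le2,\ 0\le l\le3). \tag{3.1}
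$$
The same holds for each homogeneous part of $H_N$, and for sums over $2N$ sites. The best constant in (3.1) has bounded moments, so the exceptional event does not affect limiting energies.

**Lemma 3.1:** *Let $H_N^\circ$ be $H_N$ with all terms having a repeated index removed. Then $\mathbb E\sup_{[-1,1]^N}|H_N-H_N^\circ|=o(N)$. In particular, uniformly over product selections with mean vector $m$,*
$$\mathsf e(\nu_N)=N^{-1}\mathbb EH_N^\circ(m)+o(1)=N^{-1}\mathbb EH_N(m)+o(1).$$

**Proof:** The field $H_N-H^\circ_N$ has bounded variance on the cube and satisfies (3.1). A grid of mesh $1/N$ bounds its expected supremum by $C\sqrt{N\ln N}$. Since $H_N^\circ$ is multilinear, $\nu_N(H^\circ_N)=H^\circ_N(m)$. ◇

We need a martingale form of (1.2). Dualities of this kind appear in [AMS1, Section 4] and [Mou]. Let $(Z_t)_{t\in[0,1]}$ be the Gaussian process with independent increments, mean $h$ and variance $\xi'(t)$. Let $Y$ be an independent standard Gaussian variable, and $\mathcal F_t=\sigma(Y,Z_s:s\le t)$. For a finite measure $\lambda$ on $[0,1]$ put
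$$
\mathcal P(\lambda)=\sup_M\ \mathbb E\Big[M_1Z_1+\int(M_t^2-t)\,\lambda(dt)\Big],
$$
where $M$ ranges over $[-1,1]$-valued martingales. Then
$$
\sup_{u}\ \mathbb E\Big[\Big|Z_1+2\int u_t\,\lambda(dt)\Big|-\int u_t^2\,\lambda(dt)\Big]=\mathcal P(\lambda)+\int t\,\lambda(dt), \tag{3.2}
$$
the supremum being over progressively measurable $u$ with $|u|\le1$. To see this, write $|x|=\sup_{|M_1|\le1}M_1x$ and optimize over $u$ first, which gives $u_t=\mathbb E[M_1|\mathcal F_t]$.

For $\lambda_\gamma=\frac12\xi''\gamma\,dt$, the Auffinger–Chen representation states that the left side of (3.2) equals $\Phi_\gamma(0,h)$. See [AC1], and [HS1, Section 6.1] for non-monotone $\gamma$. Hence $\mathrm{ALG}=\inf_\gamma\mathcal P(\lambda_\gamma)$.

From now on $k$ is a large integer and $t_j=j/k$.

**Lemma 3.2:** *(i) For $\epsilon>0$ and all large $k$ there is a measure $\lambda=\sum_{j=2}^{k-1}\lambda_j\delta_{t_j}$ with $\mathcal P(\lambda)\le\mathrm{ALG}+\epsilon$.*

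*(ii) For every $k$, $\ \sup\{\mathbb EM_1Z_1:\ \mathbb EM_{t_j}^2\ge t_j\text{ for }1\le j<k\}\ge\mathrm{ALG}$.*

**Proof:** Recall that $\mathbb EM_t^2$ increases with $t$. For (i), take a nearly optimal $\gamma$ and $\lambda_j=\lambda_\gamma[t_j,t_{j+1})$. Then $\mathcal P(\lambda)\le\mathcal P(\lambda_\gamma)+2\lambda_\gamma[0,1]/k$.

For (ii), the set of vectors $(\mathbb EM_1Z_1,(\mathbb EM^2_{t_j})_j)$ is convex, because $Y$ can be used to choose at random between two martingales. The martingale $M\equiv1$ satisfies all constraints strictly. By Lagrange duality, the supremum equals $\mathcal P(\lambda)$ for some $\lambda=\sum_{j=1}^{k-1}\lambda_j\delta_{t_j}$. Spread each atom over $[t_j-\eta,t_j)$, proportionally to $\xi''$. This gives a step function $\gamma$ with $\mathcal P(\lambda_\gamma)\le\mathcal P(\lambda)+\eta\lambda[0,1]$. Let $\eta\downarrow0$. ◇

**Remark:** One always has $\mathrm{ALG}>|h|$. Indeed, toss a fair coin at time $0$ and let $M_1$ be either $\operatorname{sign}h$ (with $\operatorname{sign}0=1$) or $\operatorname{sign}Z_{1/2}$. Then $\mathbb EM_t^2\ge t$ for all $t$, so $\mathrm{ALG}\ge\mathbb EM_1Z_1>|h|$.

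## 4. Self-averaging for reversible chains

In this section all objects depend on $N$. Let $\mathcal X$ be a standard Borel space. By a *chain* we mean a symmetric probability measure $\Pi(dx,dx')=\pi(dx)P(x,dx')$ on $\mathcal X^2$. Put $L=1-P$ and $P_t=e^{-tL}$. Let $(X_t)$ be the stationary process that jumps according to $P$ at rate one.

For $f$ with values in $\mathbb R$ or in $(\mathbb R^N,\|\cdot\|)$, write
$$
df=f(x')-f(x),\quad\bar f=\tfrac12(f(x)+f(x')),\quad\mathcal E(f)=\tfrac12\Pi\|df\|^2,\quad[f]_u^2=\sup\|f\|^2+u\,\mathcal E(f).
$$
We shall use the elementary relations
$$
d(\phi f)=\bar\phi\,df+\bar f\,d\phi,\qquad\overline{\phi f}=\bar\phi\bar f+\tfrac14\,d\phi\,df,\qquad\mathcal E(P_tf)\le t^{-1}\pi\|f\|^2. \tag{4.1}
$$
Fix a reference chain $\Pi_0$, with marginal $\pi_0$ and kernel $P^0$. With $\mathcal H$ denoting relative entropy, the cost of $\Pi$ is
$$
\mathcal I(\Pi)=\int\pi(dx)\,\mathcal H\big(P(x,\cdot)\,|\,P^0(x,\cdot)\big)+\frac1N\mathcal H(\pi|\pi_0).
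$$

**Theorem 4.1:** *Let $F:\mathcal X\to\{-1,1\}^N$ satisfy $\mathcal E_{\Pi_0}(F)\to0$, and let $\psi:\mathcal X\to\mathbb R$ be bounded uniformly in $N$. Then there are chains $\Pi$ such that $\mathcal I(\Pi)\to0$, $\pi(\psi)\ge\pi_0(\psi)-o(1)$, and for every $T<\infty$*
$$\sup_{t\le TN}\operatorname{Var}\,\langle F(X_0),F(X_t)\rangle\to0.$$

The proof is an energy increment argument, in the spirit of the pinning and localization lemmas of [Mo1, E]. Here the object to be decomposed is the chain, and all time scales must be treated at once.

**Choice of the chain.** For $s>0$ and $G:\mathcal X\to\mathbb R^N$ put
$$J_G=\overline{\|F-G\|^2}+\tfrac s2\|dG\|^2,\qquad V_\Pi(s)=\inf_G\Pi(J_G).$$
As an infimum of linear functionals, $V_\Pi(s)$ is concave in $\Pi$. The minimizer is $R_sF=(1+sL)^{-1}F$, which takes values in $[-1,1]^N$. We have $V_\Pi(s)=\pi\langle F,sL(1+sL)^{-1}F\rangle$, so $0\le V_\Pi\le1$ and $0\le sV_\Pi'\le\frac14$.

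Choose $n=n_N\to\infty$ with $n^7\mathcal E_{\Pi_0}(F)\le1$. Let $\vartheta(v)=v-v^2/4$ and
$$
\mathcal G(\Pi)=n^2\mathcal I(\Pi)+n^7\mathcal E_\Pi(F)-n\,\pi(\psi)+\int_1^\infty\vartheta(V_\Pi(s))\,s^{-3/2}ds.
$$
Let $\Pi$ minimize $\mathcal G$ up to an error $1/N$. Comparison with $\Pi_0$ gives
$$
\mathcal I(\Pi)\le C/n,\qquad\mathcal E(F)\le Cn^{-6},\qquad\pi(\psi)\ge\pi_0(\psi)-C/n. \tag{4.2}
$$
Only the variance remains to be bounded. Constants may now depend on $T$.

**Lemma 4.2:** *Let $\pi(\phi)=0$, $|\phi|\le\frac12$, $s\ge1$ and $G=R_sF$. Put*
$$\kappa^4=n^2\sqrt s\,\big(\mathcal E(\phi)+1/N\big),\qquad j(U)=\overline{\langle G-F,U\rangle}+\tfrac s2\langle dG,dU\rangle.$$
*Then, for all bounded $U:\mathcal X\to\mathbb R^N$,*
$$
|\Pi(\bar\phi\,j(U))|\le C\kappa\,\big(\pi\|U\|^2+s\mathcal E(U)\big)^{1/2},\qquad|\Pi(\bar\phi\,J_G)|\le C\kappa. \tag{4.3}
$$

**Proof:** Given $(X,X')\sim\Pi$, draw a sign $y$ with mean $\bar\phi$. The conditional laws of $(X,X')$ given $y=\pm1$ are the chains $\Pi_\pm=(1\pm\bar\phi)\Pi$, and each has probability $\frac12$. In terms of mutual informations, the chain rule reads
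$$
\tfrac12\big(\mathcal I(\Pi_+)+\mathcal I(\Pi_-)\big)-\mathcal I(\Pi)=I(X';y\,|\,X)+N^{-1}I(X;y).
$$
The last term is at most $N^{-1}\ln2$. For the first, compare $y$ with a sign of mean $\phi(X)$ and bound relative entropy by the $\chi^2$-divergence:
$$I(X';y|X)\le\Pi\Big[\frac{(\bar\phi-\phi(x))^2}{1-\phi(x)^2}\Big]\le\mathcal E(\phi).$$

Write $V=V_\Pi$, $V_\pm=V_{\Pi_\pm}$ and $\tilde V=\frac12(V_++V_-)\le V$. Put
$$
\delta=\vartheta(V)-\tfrac12\big(\vartheta(V_+)+\vartheta(V_-)\big)\ \ge\ \tfrac12(V-\tilde V)+\tfrac1{16}(V_+-V_-)^2.
$$
The two middle terms of $\mathcal G$ are linear in $\Pi$. Near-minimality therefore gives
$$\int_1^\infty\delta(r)\,r^{-3/2}dr\le n^2\big(\mathcal E(\phi)+2/N\big).$$
Since $|r\delta'(r)|\le\frac14$, we have $\delta\ge\delta(s)/2$ on $[s,s(1+\delta(s))]$. It follows that $\delta(s)^2\le C\kappa^4$. At the point $s$ we get $V-\tilde V\le C\kappa^2$ and $|V_\pm-V|\le C\kappa$.

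Using $G\pm aU$ as a trial function for $V_\pm$ yields
$$\tilde V\le V+2a\,\Pi(\bar\phi\,j(U))+a^2\big(\pi\|U\|^2+s\mathcal E(U)\big).$$
Optimizing over $a$ proves the first bound. The trial function $G$ gives $V_\pm\le V\pm\Pi(\bar\phi J_G)$, which proves the second. ◇

**Lemma 4.3:** *Let $n^4\le u\le TN$ and $\varepsilon_u=n^2u^{-1/2}$. For all bounded $\phi:\mathcal X\to\mathbb R$ and $U:\mathcal X\to\mathbb R^N$,*
$$u\,\big|\Pi\big(d\phi\,\langle dP_uF,\bar U\rangle\big)\big|\le C\varepsilon_u^{1/80}\,[\phi]_u[U]_u.$$

**Proof:** After centering and scaling we may assume that $\pi(\phi)=0$, $[\phi]_u\le\frac12$ and $[U]_u\le1$. The functional $\ell(G)=u\,\Pi(d\phi\langle dG,\bar U\rangle)$ then satisfies $|\ell(G)|^2\le u\mathcal E(G)$. By the Riesz and spectral theorems, there is a signed measure $\varrho$ on $(0,\infty)$, of total variation at most one, such that
$$\ell(f(uL)F)=\int\sqrt x\,f(x)\,\varrho(dx).$$
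The function
$$S(\zeta)=\int\frac{\sqrt{\zeta x}}{1+\zeta x}\,\varrho(dx)$$
is analytic and bounded by $C$ in the sector $|\arg\zeta|\le5\pi/6$. For $r>0$ it equals $\sqrt r\,\ell(R_{ru}F)$.

Let $s=ru\ge1$ and $G=R_sF$. The Euler–Lagrange equation $\Pi(j(\phi U))=0$ and (4.1) give
$$
\tfrac r2\,\ell(G)=-\Pi(\bar\phi\,j(U))-\tfrac14\Pi\big(d\phi\;d\langle G-F,U\rangle\big).
$$
By (4.3) the first term on the right is $O(\varepsilon_u^{1/4}r^{1/8}\sqrt{1+r})$. The second is $O(u^{-1/2})$. Hence
$$|S(r)|\le C\varepsilon_u^{1/4}(r+1/r).$$
For $r<1/u$ this bound holds trivially.

Apply the three lines theorem, in the variable $\ln\zeta$, to $S(\zeta)\zeta/(1+\zeta)^2$ on the two sectors $0\le\pm\arg\zeta\le5\pi/6$. On the rays $\arg\zeta=\pm2\pi/3$ we obtain $|S|\le C\varepsilon_u^{1/20}(|\zeta|+1/|\zeta|)$. Since also $|S|\le C$, on these rays
$$|S(\zeta)|\le C\varepsilon_u^{1/80}(|\zeta|+1/|\zeta|)^{1/4}.$$
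For $x>0$, Cauchy's formula along the same rays gives $e^{-x}=\frac1{2\pi i}\int e^z(z+x)^{-1}dz$. Thus
$$\ell(P_uF)=\frac1{2\pi i}\int e^zz^{-1/2}S(1/z)\,dz,$$
and this is $O(\varepsilon_u^{1/80})$. ◇

**Proof of Theorem 4.1:** Take any sequence $t=t_N\le TN$, and let $O=\langle F(X_0),F(X_t)\rangle$. If $t\le n^5$, then $\mathbb E(1-O)\le t\,\mathcal E(F)\to0$ and we are done. So assume that $t>n^5$.

*Step 1: the conditional variance.* Let $G^u=P_uF$. Let $K_{il}(x)\in[-1,1]$ be the covariance of $F_i(X_t)$ and $F_l(X_t)$ given $X_0=x$. Differentiating $P_{t-u}(G^u_iG^u_l)$ in $u$ shows that
$$K_{il}=\int_0^tP_{t-u}\Gamma^u_{il}\,du,\qquad\Gamma^u_{il}(x)=\int P(x,dx')\,dG^u_i\,dG^u_l.$$
Put $U^{u,i}=(P_{t-u}K_{il})_{l\le N}$. By the symmetry of $\Pi$,
$$
\frac1{N^2}\sum_{i,l}\pi(K_{il}^2)=\int_0^tdu\;\frac1N\sum_i\Pi\big(dG_i^u\,\langle dG^u,\bar U^{u,i}\rangle\big). \tag{4.4}
$$
The integrand is at most $2\mathcal E(F)$, so the range $u\le n^5$ contributes $O(1/n)$. By (4.1), $N^{-1}\sum_i[G^u_i]_u^2\le2$ and $[U^{u,i}]_u^2\le t/(t-u)$. Lemma 4.3 bounds the remaining part by
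$$C\int_{n^5}^t\varepsilon_u^{1/80}\sqrt{\frac t{t-u}}\,\frac{du}u\le Cn^{-1/160}.$$
Therefore $\mathbb E\operatorname{Var}(O|X_0)=N^{-2}\sum_{i,l}\pi(F_iF_lK_{il})\to0$.

Let $w=\langle F,P_tF\rangle$. We have shown that $O-w(X_0)\to0$ in $L^2$. By reversibility the same is true of $O-w(X_t)$. Hence
$$\operatorname{Var}O=8\,\pi(\phi w)+o(1),\qquad\text{where }\phi=\tfrac18\big(P_tw-\pi(w)\big).$$

*Step 2: the conditional mean.* This $\phi$ is centered and $[\phi]_t\le\frac12$. Fix $r>0$ and apply Lemma 4.2 with $s=rt$, so that $\kappa\to0$. We take $U=G$, for which $\pi\|G\|^2+s\mathcal E(G)=\pi\langle F,G\rangle\le1$. Since $J_G-j(G)=1-\overline{\langle F,G\rangle}$, the two bounds (4.3) and (4.1) give
$$\pi\big(\phi\,\langle F,f(tL)F\rangle\big)\to0\qquad\text{for }f(x)=(1+rx)^{-1}.$$
For any $f$, the left side is at most $\sup|f|$ in absolute value. The functions $(1+rx)^{-1}$, $r>0$, span a dense subspace of $C_0[0,\infty)$, by partial fractions and the Stone–Weierstrass theorem. The convergence thus extends to $f(x)=e^{-x}$, which says that $\pi(\phi w)\to0$. ◇

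## 5. States above the threshold

We can now prove the central result. By (2.2), it implies Theorem 1.1(i) by contradiction.

**Theorem 5.1:** *Let $\nu_N$ be a selection, not necessarily covariant. If $D(\nu_N)=o(N)$ along a sequence of volumes, then $\limsup\mathsf e(\nu_N)\le\mathrm{ALG}$ along that sequence.*

We first turn the couplings into a reversible chain. Theorem 4.1 then produces a densely branching tree of states, the structure identified as the obstruction in [HS1]. Finally we bound the energy gained at each level of the tree.

**The cavity chain.** Let $\mathcal X$ consist of the triples $x=(g,\sigma,\tau)$, where $g$ is the disorder in $[N]$ and $\sigma,\tau\in\{-1,1\}^N$. Under $\pi_0$, $g$ is Gaussian, $\sigma$ has law $\nu_N[g]$, and $\tau$ is uniform and independent.

For each $i$ choose $\nu^i$ within $1$ of the infimum in (2.1). Adjoin a configuration $\varsigma^i$ of law $\nu^i[g]$, independent of $\tau$ and optimally coupled to $\sigma|_{[N]\setminus i}$ given $g$. The *cavity data at $i$* consist of $\varsigma^i$ and all components of $g$ and $\tau$ that do not carry the index $i$. The remaining components of $g$ and $\tau$ are independent of these data.

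A step of $\Pi_0$ chooses $i$ uniformly, samples the cavity data given $X$, and samples $X'$ given the cavity data. This chain is symmetric. In each step the components of $g$ and $\tau$ carrying the index $i$ are replaced by fresh ones, and the others are kept. We say that $i$ is *renewed*. The renewed site can be read off from the labels $g_i$.

Let $F(x)=(\sigma_i\tau_i)_i$. Then $\mathcal E_{\Pi_0}(F)\le C(D(\nu_N)+1)/N\to0$. Let $\psi$ be $H_N(\sigma)/N$, truncated to $[-C_1,C_1]$. Theorem 4.1 provides a chain $\Pi$ with
$$\pi(\psi)\ge\mathsf e(\nu_N)-o(1). \tag{5.1}$$

**Trees.** Take a fixed finite rooted tree with edge lengths $O(N)$. Draw the state at the root from $\pi$, and run the process independently along the edges. Let $Q$ be the resulting law, and $Q_0$ its analogue for $\Pi_0$. By the chain rule and stationarity,
$$\mathcal H(Q|Q_0)\le(N+\text{total length})\,\mathcal I(\Pi)=o(N).$$
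The entropy inequality then gives, for events $E_N$,
$$Q_0(E_N)\le e^{-cN}\quad\Longrightarrow\quad Q(E_N)\to0. \tag{5.2}$$

Consider two vertices at distance $t$, with states $X,X'$. By reversibility, $(X,X')$ has the law of $(X_0,X_t)$. Let $S$ be the set of sites that are not renewed on the path between them. Under $Q_0$, the products $\tau_i\tau_i'$ for $i\notin S$ are independent symmetric signs, given the evolution of $(g,\sigma)$. By Hoeffding's inequality and (5.2), these sites contribute $o(1)$ to $\langle F(X),F(X')\rangle$. Theorem 4.1 now yields, in $L^2(Q)$,
$$
\frac1N\sum_{i\in S}\sigma_i\sigma_i'=\chi(t)+o(1),\qquad\chi(t)=\pi\langle F,P_tF\rangle. \tag{5.3}
$$
In the same way $|S|/N=e^{-t/N}+o(1)$, so $\chi(t)\le e^{-t/N}+o(1)$. The function $\chi$ is continuous and non-increasing, with $\chi(0)=1$. For large $N$ we can therefore choose
$$N\ln k\ge s_1>\dots>s_k=0\qquad\text{with}\qquad\chi(2s_j)=t_j.$$
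Put $\theta_j=e^{-s_j/N}\in[1/k,1]$. Using the dynamics of $\Pi$, define
$$m_j(x)_i=\mathbb E_x\big[\sigma_i(X_{s_j})\,\mathbf 1\{i\text{ is not renewed in }[0,s_j]\}\big].$$
In particular $m_k=\sigma$.

Let $p_i(x)$ be the probability of the event in this formula, and let $I(x)=\{i:p_i(x)>\theta_j\}$. Under $Q_0$, given $X_0$, the number of sites of $I(X_0)$ that are not renewed is binomial with parameter $\theta_j$. Hence (5.2) gives $N^{-1}\sum_i\pi(p_i-\theta_j)_+\to0$. Since $|m_j(x)_i|\le p_i(x)$, truncating the entries of $m_j$ to $[-\theta_j,\theta_j]$ changes it by $o(1)$ in $L^2(\pi)$. We keep the name $m_j$ for the truncated vector.

**Stars.** Fix $1\le j<k$. Consider a root $X$ with children $X^1,\dots,X^K$, each at distance $s_j-s_{j+1}$. Let $S_a$ be the set of sites not renewed on the way to $X^a$. We regard a renewed site as a new site, and so define the following subsets of $[N]\times\{0,\dots,K\}$:
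$$\Lambda_0=[N]\times\{0\},\qquad\Lambda_a=(S_a\times\{0\})\cup(S_a^c\times\{a\}).$$
The couplings of $X$, placed on $\Lambda_0$, and those of the $X^a$, placed on $\Lambda_a$, agree wherever they overlap. Complete them by independent Gaussian variables to an array on the whole index set. Let $\hat H$ be the corresponding Hamiltonian, with the normalization of (1.1).

Under $Q_0$ this array is standard Gaussian and independent of the sets $S_a$. The events $\{i\in S_a\}$ are independent and have probability $\theta_j/\theta_{j+1}$.

Vectors on the sets $\Lambda_a$ are extended by zero, and $\langle\cdot,\cdot\rangle$ keeps its factor $1/N$. We call $(m,m^1,\dots,m^K)$ an *$\eta$-star* if the Gram matrix of $m,\,m^1-m,\dots,\,m^K-m$ is entrywise within $\eta$ of $\operatorname{diag}(t_j,\frac1k,\dots,\frac1k)$.

**Lemma 5.2:** *Place $m=m_j(X)$ on $\Lambda_0$ and $m^a=m_{j+1}(X^a)$ on $\Lambda_a$. For fixed $K$ and $\eta>0$, these vectors form an $\eta$-star with $Q$-probability tending to one.*

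**Proof:** We may ignore the truncation. Attach two further edges of length $s_j$ to the root, and two of length $s_{j+1}$ to each child. Each scalar product of the vectors $m,m^a$ is a conditional expectation of the left side of (5.3), for a pair of the new leaves. For $\langle m^a,m^a\rangle$ these leaves are at distance $2s_{j+1}$. For $\langle m,m\rangle$, $\langle m,m^a\rangle$ and $\langle m^a,m^b\rangle$, $a\ne b$, they are at distance $2s_j$. The products therefore converge to $t_{j+1}$ and $t_j$, respectively. ◇

**The energy of a star.** Take $\lambda$ from Lemma 3.2(i), with $\lambda_1=\lambda_k=0$. Starting from $\Phi_k(x)=|x|$, define
$$
\Psi_j(x)=\max_{|u|\le1}\big[\Phi_j(x+2\lambda_ju)-\lambda_ju^2\big],\qquad\Phi_{j-1}(x)=\mathbb E\Psi_j(x+Z_{t_j}-Z_{t_{j-1}}).
$$
These functions are convex and 1-Lipschitz, and $\Psi_j\ge\Phi_j\ge|x|$. Dynamic programming in (3.2), and the inequality $\Psi_j\ge\Phi_j$, give
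$$
\Phi_0(h)=\mathcal P(\lambda)+\sum_j\lambda_jt_j,\qquad\mathbb E\Psi_j(Z_{t_j})\le\Phi_0(h). \tag{5.4}
$$
For $|\mu|\le1$ put $B_j(\mu)=\inf_x[\Phi_j(x)-\mu x]$ and $A_j(\mu)=B_j(\mu)+\lambda_j\mu^2$. The function $B_j$ is finite, concave and upper semicontinuous, hence continuous. Also $B_k=0$. By convex duality,
$$
\Phi_j(x)=\max_{|\mu|\le1}[\mu x+B_j(\mu)],\qquad\Psi_j(x)=\max_{|\mu|\le1}[\mu x+A_j(\mu)]. \tag{5.5}
$$

The next estimate rests on the uniform concentration of averages over many orthogonal directions. This idea is due to Subag [Su2] and was applied to trees in [HS2]. We have to account in addition for the sites that appear and disappear.

**Proposition 5.3:** *There is a constant $C_0=C_0(\xi,h)$, and for given $k,\lambda$ there are $K,\eta,c>0$, such that the following holds for large $N$ with $Q_0$-probability at least $1-e^{-cN}$. Write $\theta=\theta_j$ and $\theta'=\theta_{j+1}$. Every $\eta$-star with $m\in[-\theta,\theta]^{\Lambda_0}$ and $m^a\in[-\theta',\theta']^{\Lambda_a}$ satisfies*
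$$
\frac1K\sum_a\Big[\hat H(m^a)+\theta'\sum_{i\in\Lambda_a}A_{j+1}\Big(\frac{m_i^a}{\theta'}\Big)\Big]\le\hat H(m)+\theta\sum_{i\in\Lambda_0}B_j\Big(\frac{m_i}\theta\Big)+N(\theta'-\theta)\Phi_0(h)+\frac{C_0N}{k^{3/2}}. \tag{5.6}
$$

**Proof:** Let $\eta=K^{-2}$. We write $o_K(1)$ for terms that vanish as $K\to\infty$, uniformly in $N$.

*Reduction.* We assume (3.1) on each set $[N]\times\{0,a\}$. Round $m/\theta$ and $m^a/\theta'$ to the grid $\eta\mathbb Z\cap[-1,1]$. This changes both sides of (5.6) by $No_K(1)$ and leaves a $C\eta$-star. So it suffices to treat $C\eta$-stars on the grid.

Put $v^a=m^a-m$, and let $\tilde H$ be the random part of $\hat H$. By Taylor's formula, the left side of (5.6) minus $\hat H(m)$ is at most $\mathcal Y(v)+b(v)+CNk^{-3/2}$. Here $C$ depends only on $\xi$ and $h$, and
$$
\mathcal Y(v)=\frac1K\sum_a\Big(\nabla\tilde H(m)[v^a]+\tfrac12\nabla^2\tilde H(m)[v^a,v^a]\Big),
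$$
$$
b(v)=\frac1K\sum_a\Big(h\sum_iv^a_i+\theta'\sum_{i\in\Lambda_a}A_{j+1}(m^a_i/\theta')\Big).
$$
Let $r_i$ be the fraction of children $a$ with $i\in S_a$. By Hoeffding's inequality,
$$N^{-1}\sum_i|r_i-\theta/\theta'|\le K^{-1/2} \tag{5.7}$$
except with exponentially small probability. We condition on sets $S_a$ satisfying (5.7). We also fix $m$, and maximize over the at most $(3/\eta)^{KN}$ admissible $v$.

*Comparison.* Let $v,\tilde v$ be admissible and $R_{ab}=\langle v^a,\tilde v^b\rangle$. Differentiate the covariance $N\xi(\langle x,y\rangle)$ at $x=y=m$. Since $\langle v^a,m\rangle$ and $\langle\tilde v^b,m\rangle$ are $O(\eta)$, we find
$$
\mathbb E\,\mathcal Y(v)\mathcal Y(\tilde v)=\frac N{K^2}\sum_{a,b}\Big[\xi'(t_j)R_{ab}+\tfrac12\xi''(t_j)R_{ab}^2\Big]+O(\eta N). \tag{5.8}
$$
We compare $\mathcal Y$ with $\mathcal Y'(v)=K^{-1}\sum_a(z+z^a)\cdot v^a$. Here all entries of $z,z^1,\dots,z^K$ are independent centered Gaussians. Those of $z$ have variance $\xi'(t_j)$, and those of $z^a$ have variance $\xi'(t_{j+1})-\xi'(t_j)\ge\xi''(t_j)/k$.

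The terms linear in $R$ in (5.8) are reproduced by $z$. For the quadratic terms we use
$$\frac K{k^2}-\sum_{a,b}R_{ab}^2\le\frac2k\sum_a\Big(\frac1k-R_{aa}\Big),\qquad R_{aa}\le\frac1k+C\eta.$$
It follows that
$$\mathbb E(\mathcal Y(v)-\mathcal Y(\tilde v))^2\le\mathbb E(\mathcal Y'(v)-\mathcal Y'(\tilde v))^2+C\eta N.$$
Add to each $\mathcal Y'(v)$ an independent Gaussian variable of variance $C\eta N$. The Sudakov–Fernique inequality for processes with equal means [AT, Theorem 2.2.3] then gives
$$\mathbb E\max(\mathcal Y+b)\le\mathbb E\max(\mathcal Y'+b)+CN\sqrt{\eta K\ln(3/\eta)}.$$
The last term is $No_K(1)$.

*The linear problem.* For $i\in\Lambda_0$ choose $x_i$ with
$$\Phi_j(x_i)-x_im_i/\theta\le B_j(m_i/\theta)+k^{-3/2}.$$
By compactness we can do so with $|x_i|\le C(k,\lambda)$. In $\mathcal Y'+b$, replace $h+z_i$ by $x_i$ for all $i\in\Lambda_0$. Since $\|K^{-1}\sum_av^a\|^2\le C/K$, the Cauchy–Schwarz inequality shows that the expected maximum changes by $No_K(1)$.

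Now drop the Gram constraint and maximize over each $m_i^a$ separately, using (5.5). A site of $\Lambda_a\cap\Lambda_0$ contributes $\theta'\,\mathbb E\Psi_{j+1}(x_i+z_i^a)=\theta'\Phi_j(x_i)$. A new site contributes $\theta'\,\mathbb E\Psi_{j+1}(Z_{t_{j+1}})\le\theta'\Phi_0(h)$. The terms $z^a\cdot m$ have mean zero. The expected maximum is therefore at most
$$\theta'\sum_i\big[r_i\Phi_j(x_i)+(1-r_i)\Phi_0(h)\big]-x\cdot m+No_K(1).$$
By (5.7) and the choice of $x$, this is at most
$$\theta\sum_iB_j(m_i/\theta)+N(\theta'-\theta)\Phi_0(h)+Nk^{-3/2}+No_K(1).$$

*Uniformity in $m$.* By (5.8), $\operatorname{Var}\mathcal Y(v)\le CN/K$. So $\max(\mathcal Y+b)$ exceeds its mean by $Nk^{-3/2}$ with probability at most $\exp(-NK/(Ck^3))$. There are at most $(3K^2)^N$ grid points $m$. For $K$ large, a union bound completes the proof. ◇

**Proof of Theorem 5.1:** Let $\psi_j$ be $H_N(m_j)/N$, truncated to $[-C_1,C_1]$, and put
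$$a_j=\pi\Big[\psi_j+\frac{\theta_j}N\sum_iB_j(m_{j,i}/\theta_j)\Big].$$
By (5.2) and Lemma 5.2, with $Q$-probability tending to one the truncation of the energies has no effect and (5.6) applies to $m_j(X)$ and the $m_{j+1}(X^a)$. All of $X,X^1,\dots,X^K$ have law $\pi$. Moreover $\|m_{j+1}\|^2/\theta_{j+1}\ge t_{j+1}-o(1)$ in probability. Taking expectations gives
$$a_{j+1}+\lambda_{j+1}t_{j+1}\le a_j+(\theta_{j+1}-\theta_j)\Phi_0(h)+C_0k^{-3/2}+o(1).$$
At the last level, $a_k=\pi(\psi)$ and $\theta_k=1$. At the first level, $\|m_1\|^2=1/k+o(1)$. So (3.1) and (5.5) give $a_1\le\theta_1\Phi_1(h)+Ck^{-1/2}+o(1)$, and $\Phi_1(h)\le\Phi_0(h)$ by Jensen's inequality. Summing over $j$ and using (5.1) and (5.4), we obtain
$$\limsup\mathsf e(\nu_N)\le\mathcal P(\lambda)+Ck^{-1/2}\le\mathrm{ALG}+\epsilon+Ck^{-1/2}.$$
The constant depends only on $\xi$ and $h$. Let $k\to\infty$ and then $\epsilon\to0$. ◇

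## 6. States below the threshold

The construction uses the incremental message passing scheme of [Mo2, AMS1, Se1]. Those papers assume that the infimum defining ALG is attained, which Lemma 3.2(ii) allows us to avoid.

We recall state evolution [AMS1, Proposition 3.1]. Let $f_j:\mathbb R^j\to[-1,1]$ be Lipschitz functions. Define recursively $\mu_j=f_j(Y,G_1,\dots,G_{j-1})$, where $(G_j)$ is centered Gaussian, independent of $Y$, with $\mathbb EG_iG_j=\xi'(\mathbb E\mu_i\mu_j)$. Put $b_{ji}=\xi''(\mathbb E\mu_i\mu_j)\,\mathbb E\,\partial f_j/\partial G_i$. Starting from the labels $z^0=(g_i)_{i\le N}$, and applying $f_j$ site by site, set
$$
m^j=f_j(z^0,\dots,z^{j-1}),\qquad z^j=\nabla\tilde H_N(m^j)-\sum_{1\le i<j}b_{ji}\,m^i. \tag{6.1}
$$
Then the empirical average of any pseudo-Lipschitz function of $(z^0,\dots,z^j)$ converges in probability to its expectation at $(Y,G_1,\dots,G_j)$.

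**Lemma 6.1:** *For every $\epsilon>0$ there are $J$ and $f_1,\dots,f_J$ such that $\liminf N^{-1}\mathbb EH_N(m^J)\ge\mathrm{ALG}-\epsilon$.*

**Proof:** Take $M$ within $1/k$ of the supremum in Lemma 3.2(ii), and replace it by the constant $1$ with probability $k^{-1/2}$. This costs $O(k^{-1/2})$ and ensures that $\mathbb EM_{t_{j-1}}^2\ge t_j$ for $j\le J=\lfloor k-\sqrt k\rfloor$.

For $t\in[-1,0]$ put $M_t=M_0\mathbf 1\{Y'\le1+t\}$, with $Y'$ independent and uniform on $[0,1]$. We encode all initial randomness in the single variable $Y$. Then $\mathbb EM_t^2$ increases continuously from $0$, and $\mathbb EM_sM_t=\mathbb EM_s^2$ for $s\le t$.

Let $\mu_j$ be the value of $M$ at the first time at which $\mathbb EM_t^2=t_j$, and $\mu_0=0$. This time is at most $t_{j-1}$. So $\mu_j$ is $\mathcal F_{t_{j-1}}$-measurable, and
$$\mathbb E\mu_i\mu_j=t_{\min(i,j)},\qquad\mathbb E\mu_JZ_1\ge\mathrm{ALG}-Ck^{-1/4}.$$
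The last bound uses $\mathbb E(M_1-\mu_J)^2\le1-t_J$.

The bridges of $Z$ between the times $t_j$ are independent of its values at these times. We absorb them into $Y$ as well. Then $\mu_j=f_j(Y,G_1,\dots,G_{j-1})$ with $G_j=Z_{t_j}-h$ and measurable $f_j$, and these variables solve the recursion above.

Approximate each $f_j$ in $L^2$ by smooth Lipschitz functions with values in $[-1,1]$. The covariance of $(G_1,\dots,G_J)$ is non-degenerate. By induction on $j$, the approximating Gaussian laws therefore converge in total variation, and all second moments of the $\mu_j$ and $G_j$ converge. The $b_{ji}$ stay bounded, by Gaussian integration by parts.

With $m^0=0$, the trapezoid rule and (3.1) give
$$
\frac{H_N(m^j)-H_N(m^{j-1})}N=\tfrac12\big\langle\nabla H_N(m^j)+\nabla H_N(m^{j-1}),\,m^j-m^{j-1}\big\rangle+O(\|m^j-m^{j-1}\|^3).
$$
Insert (6.1), let $N\to\infty$, and then remove the approximation. The terms containing the coefficients $b$ vanish, because $\mu_j-\mu_{j-1}$ is orthogonal to $\mu_i$ for $i<j$. What remains is
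$$\tfrac12\mathbb E(Z_{t_j}+Z_{t_{j-1}})(\mu_j-\mu_{j-1})+O(k^{-3/2})=\mathbb EZ_1(\mu_j-\mu_{j-1})+O(k^{-3/2}).$$
The sum over $j$ is $\mathbb E\mu_JZ_1+O(k^{-1/2})$. It suffices to take $k$ large and the approximation fine. ◇

**Proof of Theorems 1.1(ii) and 1.2(ii):** Write $m^j(N)$ for the iterates (6.1) in volume $N$, extended by zero, and $m(N)=m^J(N)$. They are covariant, and the $f_j$ and $b_{ji}$ do not depend on $N$.

Let $1\le n\le N$ and assume (3.1) in volume $N+n$. We compare the iterations in volumes $N$ and $N+n$. The new sites contribute at most $\sqrt n$ to $|m^j(N+n)-m^j(N)|_2$. The change of normalization moves the gradient by at most $Cn/\sqrt N\le C\sqrt n$ in $|\cdot|_2$. The gradient and the $f_j$ are Lipschitz for $|\cdot|_2$. Induction on $j$ thus gives $|m^j(N+n)-m^j(N)|_2\le C\sqrt n$, and so
$$\mathbb E|m(N+n)-m(N)|_2^2\le Cn. \tag{6.2}$$

To obtain a higher moment we smooth in the disorder. For $0<\rho<1$, let $g^\rho=\rho g+\sqrt{1-\rho^2}\,g'$, where $g'$ is an independent copy of $g$. Put $\hat m(N)=\mathbb E\big[m(N)[g^\rho]\,\big|\,g\big]$, and let $\nu_N$ be the product measure with mean $\hat m(N)$. This is a covariant selection.

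The arrays in $g-g^\rho$ have norm at most $C\sqrt{(1-\rho)N}$, except with exponentially small probability. The same induction gives $\mathbb E\|\hat m(N)-m(N)\|^2\le C(1-\rho)+o(1)$. By Lemmas 3.1 and 6.1, $\liminf\mathsf e(\nu_N)\ge\mathrm{ALG}-2\epsilon$ when $\rho$ is close to $1$.

Smoothing is a contraction in $L^2$. Hence (6.2) gives
$$\Delta_N\le\tfrac12\,\mathbb E|\hat m(N)-\hat m(N-1)|_1\le C\sqrt N.$$

By covariance, (6.2) also gives $\mathbb E|m_i(N+n)-m_i(N)|^2\le Cn/N$ for each $i\le N$. Gaussian hypercontractivity, with $q=1+\rho^{-2}>2$, yields
$$\mathbb E|\hat m_i(N+n)-\hat m_i(N)|^q\le C(n/N)^{q/2}.$$
The same bound holds for each finite product of the $\hat m_i$, that is, for each spin correlation of $\nu_N$. Kolmogorov's criterion shows that each correlation is tight in $C[t_0,1]$. Countably many correlations generate the topology of the compact space $\mathcal M_1$, so the selection is tight. ◇

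Theorem 1.1(iii) follows from (2.2) and the next bound.

**Proposition 6.2:** *Uniformly over product selections,*
$$\mathsf e(\nu_N)\le|h|+C\,D(\nu_N)\sqrt{\ln N/N}+o(1).$$

**Proof:** Let $m$ be the mean of $\nu_N$. Let $m^{(i)}$ be the mean of a measure $\nu^i$ within $1$ of the infimum in (2.1). Put $\delta^i=m-m^{(i)}$ on $[N]\setminus i$. Then
$$\sum_i\mathbb E|\delta^i|_1\le2N(D(\nu_N)+1). \tag{6.3}$$
The part of $H_N^\circ(m)$ of degree $p\ge2$ equals $c_p\sum_im_ih_i(m)$, where
$$h_i(x)=N^{-(p-1)/2}\sum g_{i\,i_2\dots i_p}\,x_{i_2}\cdots x_{i_p}$$
and the sum is over distinct indices. The field $h_i$ is independent of $m^{(i)}$.

Let $\alpha_N=C\sqrt{\ln N/N}$. Outside an event whose probability is an arbitrarily high power of $1/N$, all derivatives $\partial_jh_i(m^{(i)})$ are at most $\alpha_N$ in absolute value. By the norm bound of Section 3, we may also assume that the Hessian of each $h_i$ has operator norm at most $CN^{-1/2}$ on the cube. Since $|\delta^i|_2^2\le2|\delta^i|_1$, we obtain
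$$\mathbb E|h_i(m)-h_i(m^{(i)})|\le C\alpha_N\,\mathbb E|\delta^i|_1+o(1).$$

Next write $h_i(m^{(i)})=\sum_{j\ne i}\Gamma_{ij}$, where $\Gamma_{ij}$ collects the terms with $i_2=j$. Condition on all variables that do not carry both indices $i$ and $j$. Then $m^{(i)}$ and $m^{(j)}$ are fixed, and $\Gamma_{ij}$ is centered Gaussian with variance at most $1/N$. Hence
$$|\mathbb E\,m_i\Gamma_{ij}|=|\mathbb E\,\delta_i^j\,\Gamma_{ij}|\le\alpha_N\,\mathbb E|\delta^j_i|+N^{-2}.$$
Sum these estimates, and use (6.3) and Lemma 3.1. The field term contributes at most $|h|$. ◇

**Proof of Theorem 1.2(i):** By assumption $\nu_N(\sigma_1)$ converges in $L^2$ to a function $f$ of the disorder. By covariance, $f$ is invariant under the finite permutations that fix site $1$.

Let $\omega_i$ denote the variables all of whose indices equal $i$. Approximate $f$ in $L^2$ by a function of the disorder in $[n]$. Exchanging $\{2,\dots,n\}$ with $\{n+1,\dots,2n-1\}$ gives an equally good approximation. Given $\omega_1$, the two approximations are independent and identically distributed. Hence $\operatorname{Var}(f|\omega_1)=0$, that is, $f=f(\omega_1)$.

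Let $x_i=f(\omega_i)$. By covariance, the mean $m$ of $\nu_N$ satisfies $\mathbb E\|m-x\|^2\to0$. The vector $x$ is independent of the couplings in $H_N^\circ$. Lemma 3.1 and (3.1) now give $\mathsf e(\nu_N)\to h\,\mathbb Ef\le|h|$. ◇

**Remark:** The cavity chain and the overlap relation (5.3) do not use the form of the Hamiltonian. They apply equally to the Hopfield model, where renewing a site means redrawing its pattern entries and its label. The value of the threshold, however, comes from Proposition 5.3 and Lemma 6.1, and we have not established their Hopfield analogues.

## References

[AC1] A. Auffinger and W.-K. Chen, "The Parisi formula has a unique minimizer", Commun. Math. Phys. **335** (2015).

[AC2] A. Auffinger and W.-K. Chen, "Parisi formula for the ground state energy in the mixed p-spin model", Ann. Probab. **45** (2017).

[AMS1] A. El Alaoui, A. Montanari and M. Sellke, "Optimization of mean-field spin glasses", Ann. Probab. **49** (2021); arXiv:2001.00904.

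[AMS2] A. El Alaoui, A. Montanari and M. Sellke, "Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization", FOCS (2022).

[AT] R.J. Adler and J.E. Taylor, "Random fields and geometry", Springer, New York (2007).

[AW] M. Aizenman and J. Wehr, "Rounding effects of quenched randomness on first-order phase transitions", Commun. Math. Phys. **130** (1990).

[BG] A. Bovier and V. Gayrard, "Metastates in the Hopfield model in the replica symmetric regime", Math. Phys. Anal. Geom. **1** (1998); arXiv:cond-mat/9706080.

[E] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation", Probab. Theory Relat. Fields **176** (2020).

[HS1] B. Huang and M. Sellke, "Tight Lipschitz hardness for optimizing mean field spin glasses", Commun. Pure Appl. Math. **78** (2025); arXiv:2110.07847.

[HS2] B. Huang and M. Sellke, "Algorithmic threshold for multi-species spherical spin glasses", arXiv:2303.12172.

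[HS3] B. Huang and M. Sellke, "Strong low degree hardness for stable local optima in spin glasses", arXiv:2501.06427.

[K] Ch. Külske, "Metastates in disordered mean-field models: random field and Hopfield models", J. Stat. Phys. **88** (1997).

[Mo1] A. Montanari, "Estimating random variables from random sparse observations", Eur. Trans. Telecommun. **19** (2008).

[Mo2] A. Montanari, "Optimization of the Sherrington–Kirkpatrick Hamiltonian", FOCS (2019).

[Mou] J.-C. Mourrat, "Un-inverting the Parisi formula", arXiv:2308.10715.

[NS1] C.M. Newman and D.L. Stein, "Multiple states and thermodynamic limits in short-ranged Ising spin-glass models", Phys. Rev. B **46** (1992).

[NS2] C.M. Newman and D.L. Stein, "Spatial inhomogeneity and thermodynamic chaos", Phys. Rev. Lett. **76** (1996).

[NS3] C.M. Newman and D.L. Stein, "Nonrealistic behavior of mean field spin glasses", Phys. Rev. Lett. **91** (2003); arXiv:cond-mat/0301202.

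[PS] L. Pastur and M. Shcherbina, "Absence of self-averaging of the order parameter in the Sherrington–Kirkpatrick model", J. Stat. Phys. **62** (1991).

[Se1] M. Sellke, "Optimizing mean field spin glasses with external field", Electron. J. Probab. **29** (2024).

[Se2] M. Sellke, "Tight low degree hardness for optimizing pure spherical spin glasses", arXiv:2504.04632.

[Su1] E. Subag, "Following the ground states of full-RSB spherical spin glasses", Commun. Pure Appl. Math. **74** (2021).

[Su2] E. Subag, "Free energy landscapes in spherical spin glasses", Duke Math. J. **173** (2024).

[VY] N. Varma and Y. Yoshida, "Average sensitivity of graph algorithms", SODA (2021).
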